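# LEARNING THE OPTIMAL STRATEGY WITHOUT A CLOCK

Claude

*Autonomous unpublished manuscript*

Two players repeatedly play a finite zero-sum game, each observing only the expected returns of his own pure strategies. Each makes a small adjustment toward his more profitable strategies, starting from a slowly fading average of his own past mixtures. The mixtures played then approach the solution set of every game. If the payoff matrix has spectral norm at most one, the error after $t$ periods is $O((\log t)^2/t)$, uniformly over games and previous histories. This is close to the exact limit for differentiable, uniformly stable rules that make no use of the date. For a regularly growing sequence $L_t$, such rules can guarantee an error of order $L_t/t$ times the initial distance from a solution if and only if $\sum 1/(tL_t)$ converges.

## 1. INTRODUCTION

THE USE OF ZERO-SUM GAME THEORY to describe behavior presumes that people who cannot compute a minimax strategy can still learn one. Crawford [**6**] examined the most natural way of doing so, in which each player shifts probability toward the pure strategies that have just done better than average. He found this process locally unstable in almost all games with mixed solutions, and concluded that the theory needs more sophisticated players than economists usually assume. The difficulty became known as the Crawford puzzle [**5**].

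The best-known remedy is to let players extrapolate the trend in their returns, as in Popov's method [**15**], now called optimistic gradient ascent. This converges geometrically in each matrix game, but at a rate that depends on the game and can be arbitrarily slow [**17**]. The error bound known to hold uniformly over games is of order $t^{-1/2}$ [**2**, **10**]. Golowich, Pattathil, and Daskalakis [**9**] showed, for unconstrained problems, that no fixed linear rule using finitely many past periods improves on that order.

Uniform bounds of order $1/t$ have since been obtained by Yoon and Ryu [**19**] and Cai and Zheng [**3**], following Halpern [**11**], and by Cai, Luo, Wei, and Zheng [**1**]. These methods have two shortcomings as models of behavior. They still require anticipation, and their coefficients follow a schedule counted from a common starting date. Players whose game has changed at some unknown time have no such date to count from. Shugart and Altschuler [**16**] dispense with anticipation in unconstrained problems, but need a coordinated schedule of steps, some of them negative.

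This paper asks how well players can learn without a clock. In Section 2 I show that habit is enough. Players who forecast nothing, and merely lean toward what they used to do, reach an error of order $(\log t)^2/t$ in every zero-sum game and from every history. In Section 3 I combine habit with anticipation and obtain every regular rate $L_t/t$ with $\sum 1/(tL_t)<\infty$, in all Lipschitz monotone games. In Section 4 I show that, even in $2\times2$ games, no differentiable and uniformly stable rules without a clock can guarantee a regular rate for which this sum diverges, however much they remember. Section 5 discusses the results. To my knowledge, neither the passage beyond $t^{-1/2}$ with fixed coefficients nor the limit on it was known.¹

¹ Averaging past iterates goes back to Mann [**14**], and a pull toward the previous iterate is the negative momentum of Gidel et al. [**8**]. Continuous-time equations with long memory and a monotone operator are studied by Clément and Nohel [**4**], and identities like (2.4) below are standard in that theory. Weighting the velocity by elapsed time, as I do, is a classical device for parabolic equations.

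## 2. A MODEL OF LEARNING WITH HABIT

Let $A$ be a payoff matrix of any size, with units chosen so that its spectral norm is at most one. Write $z=(x,y)$ for a pair of mixed strategies and $Z$ for the set of such pairs. In the Euclidean norm $|\cdot|$, $Z$ has diameter at most 2. The expected returns of the two players' pure strategies form the vector $Jz=(Ay,-A'x)$, where $J$ is skew-symmetric and has norm at most one. The error at $z$ is the total that the players could gain by switching to best replies:

$$\Gamma(z)=\max_{\tilde z\in Z}\langle Jz,\tilde z-z\rangle=\max_i(Ay)_i-\min_j(A'x)_j. \tag{2.1}$$

It vanishes exactly at solutions and has Lipschitz constant at most $\sqrt2$.

As in [**6**], each period contains enough plays for a player to learn the expected returns of his own pure strategies. Errors of observation are allowed for at the end of the section. A player's *habit* is an average of his own past mixtures:

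$$h_t=\sum_{k\ge1}f_kz_{t-k},\qquad f_k=\frac1{k(k+1)}. \tag{2.2}$$

He adds to it a multiple of last period's returns and plays the nearest mixed strategy:

$$z_t=\Pi(h_t+\eta Jz_{t-1})\qquad(t\ge1), \tag{2.3}$$

where $0<\eta\le1/6$ and $\Pi$ is Euclidean projection on $Z$, which acts on each player separately. With all the weight on $k=1$, this would be Crawford's rule with linear responses, apart from the way probabilities are made to sum to one, and his instability argument would apply.

The *history* $z_0,z_{-1},\ldots$ is any sequence in $Z$. It might have been generated by a different game. A *fresh start* is a history in which every term equals $z_0$. Fix a solution $z^*$ and put $\rho=\sup_{t\le0}|z_t-z^*|$. The letter $C$ denotes constants that may change from line to line. For the weights (2.2) they are absolute.

### Properties of the average

Let $a_k=\sum_{j>k}f_j$. For later use, note that (2.4), (2.5), and (2.7)–(2.10) below hold for any sequence in $Z$ and any nonincreasing weights that sum to one and satisfy $kf_k\le Ca_k$, provided (2.6) holds with some $\kappa\geq 1$. For the weights (2.2), $kf_k=a_k=1/(k+1)$.

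Fix a horizon $T$ and let
$$S=\sum_{k=0}^{T-1}a_k=\sum_{k\ge1}f_k\min(k,T).$$
For (2.2), $S\le1+\log T$. For a bounded sequence $b$ write
$$\Delta b_t=b_t-b_{t-1},\qquad Db_t=b_t-\sum_{k\geq1}f_kb_{t-k}.$$
Thus $Dz_t=z_t-h_t$.

Let $b$ and $c$ vanish outside $\{1,\ldots,T\}$. Expanding the squares, with $t$ running over all integers, gives

$$Q(b):=\sum_t\langle Db_t,b_t\rangle=\frac12\sum_{k\geq1}f_k\sum_t|b_t-b_{t-k}|^2. \tag{2.4}$$

Keeping only the terms in which exactly one of $t$ and $t-k$ lies in $\{1,\ldots,T\}$, we get

$$\sum_{t=1}^T(a_{t-1}+a_{T-t})|b_t|^2\le2Q(b). \tag{2.5}$$

In particular $|b_T|^2\le2Q(b)$. By Cauchy–Schwarz, both $\sum a_{t-1}|b_t|$ and $\sum a_{T-t}|b_t|$ are at most $\sqrt{2SQ(b)}$.

Next, for the weights (2.2), every integer $j$, and every matrix $B$ of norm at most one,

$$\Big|\sum_t\langle B\Delta c_{t-j},b_t\rangle\Big|\le\kappa\sqrt{Q(b)Q(c)} \tag{2.6}$$

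with $\kappa=3$. To see this, put $\hat b(\omega)=\sum b_te^{it\omega}$ and
$$N(b)^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\omega|\,|\hat b(\omega)|^2d\omega .$$
By Parseval's identity and $|1-e^{i\omega}|\le|\omega|$, the left side of (2.6) is at most $N(b)N(c)$. On $[-\pi,\pi]$,
$$\sum_{k\ge1}\frac{1-\cos k\omega}{k^2}=\frac{\pi|\omega|}2-\frac{\omega^2}4\ge\frac{\pi|\omega|}4,$$
so
$$N(b)^2\le\frac2\pi\sum_{k\geq1}k^{-2}\sum_t|b_t-b_{t-k}|^2.$$
Since $k^{-2}\le2f_k$, we have $N(b)^2\le3Q(b)$, which proves (2.6).

We apply these facts to the deviation from the solution and to the velocity weighted by elapsed time. Write $v_t=\Delta z_t$ and define
$$d_t=z_t-z^*,\qquad g_t=(t-1)v_t\qquad(1\le t\le T),$$
both being zero at other dates. Let $p_t=z_t-z^*$ for $t\le0$ and $p_t=0$ otherwise.

For $1\le t\le T$ we have $Dz_t=Dd_t+Dp_t$ and $|Dp_t|\le\rho a_{t-1}$. Hence

$$\sum_{t=1}^T\langle Dz_t,d_t\rangle\ge Q(d)-\rho\sqrt{2SQ(d)}. \tag{2.7}$$

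Since $g_t=(t-1)\Delta d_t$ for all $t\le T$, we have, for $2\le t\le T$,

$$(t-1)Dv_t=Dg_t-\sum_{k=1}^Tkf_k\,\Delta d_{t-k}+(t-1)\sum_{s\le0}(f_{t-1-s}-f_{t-s})p_s. \tag{2.8}$$

The weights are nonincreasing, so the last term has norm at most $\rho(t-1)f_{t-1}\le C\rho a_{t-1}$. Take the inner product with $g_t$ and sum. Using (2.5), (2.6), and $\sum_{k\le T}kf_k\le S$, we obtain

$$\sum_{t=2}^T(t-1)^2\langle Dv_t,v_t\rangle\ge Q(g)-\Big(\kappa S\sqrt{Q(d)}+C\rho\sqrt S\Big)\sqrt{Q(g)}. \tag{2.9}$$

Finally, let $T\ge2$ and $K=\lfloor T/2\rfloor$. Then
$$Dz_T=\sum_{j=0}^{K-1}a_jv_{T-j}+\sum_{k>K}f_k(z_{T-K}-z_{T-k}).$$
Here $|v_{T-j}|\le2|g_{T-j}|/T$ and $a_K\le S/(K+1)\le2S/T$. Therefore

$$|Dz_T|\le\frac2T\sqrt{2SQ(g)}+\frac{4S}T\sup_{t\le T}|z_t-z^*|. \tag{2.10}$$

### The rate of learning

By the characterization of a projection, (2.3) can be written as

$$Dz_t+n_t=\eta Jz_{t-1},\qquad\langle n_t,z-z_t\rangle\le0\ \text{ for all }z\in Z. \tag{2.11}$$

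Since $z^*$ is a solution, $\langle Jz^*,z_t-z^*\rangle\le0$. Thus, for $1\le t\le T$,

$$\langle Dz_t,d_t\rangle\le\eta\langle Jz_{t-1},d_t\rangle\le\eta\langle J(z_{t-1}-z^*),d_t\rangle. \tag{2.12}$$

Skew-symmetry gives $\langle Jd_{t-1},d_t\rangle=-\langle J\Delta d_t,d_t\rangle$. By (2.6), the right side of (2.12) therefore sums to at most $3\eta Q(d)+\eta\rho|d_1|$. Since $3\eta\le1/2$, (2.5) and (2.7) yield

$$Q(d)\le C\rho^2S,\qquad\sup_{t\le T}|z_t-z^*|\le C\rho\sqrt S. \tag{2.13}$$

The second bound follows by applying the first at each horizon up to $T$.

Now difference (2.11). Because $\langle\Delta n_t,v_t\rangle\ge0$,
$$\langle Dv_t,v_t\rangle\le\eta\langle Jv_{t-1},v_t\rangle\qquad(t\ge2).$$
For $2\le t\le T$ we have $(t-1)v_{t-1}=g_{t-1}+\Delta d_{t-1}$, except for an additional term $-p_0$ when $t=2$. Multiplying by $(t-1)^2$ and using (2.6) twice gives
$$\sum_{t=2}^T(t-1)^2\langle Dv_t,v_t\rangle\le\tfrac12Q(g)+\tfrac12\sqrt{Q(d)Q(g)}+\eta\rho|g_2|.$$
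Together with (2.5), (2.9), and (2.13), this shows that for $T\ge2$

$$Q(g)\le C\rho^2S^3,\qquad|v_T|\le C\rho S^{3/2}/T. \tag{2.14}$$

By (2.10), $|Dz_T|\le C\rho S^2/T$. Since $\eta Jz_T=Dz_T+n_T+\eta Jv_T$, we conclude that

$$\Gamma(z_T)\le2\Big(\frac{|Dz_T|}\eta+|v_T|\Big)\le\frac{C\rho(1+\log T)^2}{\eta T}. \tag{2.15}$$

For $T=1$ the final bound follows directly from (2.13).

### Stability and the limit

Let $T\ge4$. The $a_j$ with $j<\sqrt T$ sum to at least a fixed fraction of $S$. For these $j$, (2.14) applied at earlier horizons gives $|z_T-z_{T-j}|\le C\rho S^{3/2}/\sqrt T$. Choosing among them the $j$ that minimizes $|d_{T-j}|$, we get

$$|z_T-z^*|\le C\Big(\frac1S\sum_{t=1}^Ta_{T-t}|d_t|^2\Big)^{1/2}+\frac{C\rho S^{3/2}}{\sqrt T}. \tag{2.16}$$

By (2.5) and (2.13), $|z_T-z^*|\le C\rho$ for all $T$.

Suppose now that the start is fresh, and let $z^*$ be the solution nearest to $z_0$. Let $s_t$ be the solution nearest to $z_t$, and put $r_t=z_t-s_t$. Hoffman's theorem [**12**] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. Hence $|r_t|\le C_A\Gamma(z_t)$, where $C_A$ depends on the game.

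Any two solutions satisfy $\langle Js,\tilde s\rangle=0$. Apart from two bounded end terms, $\sum_{t=1}^T\langle Jz_{t-1},z_t\rangle$ therefore equals
$$\sum_{t=1}^{T-1}\langle J(s_{t-1}-s_{t+1}),r_t\rangle+\sum_{t=1}^T\langle Jr_{t-1},r_t\rangle .$$
This is bounded in $T$, since $|s_{t+1}-s_{t-1}|\le|v_t|+|v_{t+1}|$ and both $v$ and $r$ are square-summable.

Multiply the identity
$$2\langle z_t-z_{t-k},z_t-z^*\rangle=|z_t-z^*|^2-|z_{t-k}-z^*|^2+|z_t-z_{t-k}|^2$$
by $f_k$, sum over $k$ and over $1\le t\le T$, and discard the last square when $k<t$. The first inequality of (2.12) and $\langle Jz,z^*\rangle\ge0$ then give
$$\sum_{t=1}^Ta_{T-t}|d_t|^2\le\sum_{t=1}^Ta_{t-1}\big(\rho^2-|z_t-z_0|^2\big)+2\eta\sum_{t=1}^T\langle Jz_{t-1},z_t\rangle.$$
Since $z_t$ approaches the solution set, $\liminf|z_t-z_0|\ge\rho$. Since $S\to\infty$, the left side is $o(S)$. By (2.16), $z_T\to z^*$.

### Errors of observation

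Suppose the players observe $Jz_{t-1}+e_t$ in place of $Jz_{t-1}$, where $E|e_t|^2\le\nu^2$.² Take any $\tau$ consecutive periods and number them $1,\ldots,\tau$. Over these periods, let $b_t$ be the difference between actual play and error-free play from the same history.

Subtracting the two versions of (2.11) and using (2.6) gives
$$Q(b)\le\tfrac12Q(b)+\eta\sum_{t=1}^\tau\langle e_t,b_t\rangle.$$
By (2.5), $\sum|b_t|^2\le2\tau Q(b)$. It follows that $|b_\tau|\le4\eta(\tau\sum|e_t|^2)^{1/2}$. The errors thus add at most $4\sqrt2\,\eta\tau\nu\le\tau\nu$ to the expectation of $\Gamma$.

The results of this section are collected in the following theorem.

**THEOREM 2.1:** *Let $0<\eta\le1/6$. There is an absolute constant $C$ such that, for every payoff matrix of spectral norm at most one, every history, and every solution $z^*$, the process (2.2)–(2.3) satisfies*
$$|z_t-z^*|\le C\rho,\qquad\Gamma(z_t)\le\frac{C\rho(1+\log t)^2}{\eta t}\qquad(t\ge1).$$
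*After a fresh start, $z_t$ converges to the solution nearest to $z_0$. If instead returns are observed with mean squared error at most $\nu^2$, then*
$$E\,\Gamma(z_t)\le\frac{C(1+\log\tau)^2}{\eta\tau}+\tau\nu\qquad(1\le\tau\le t).$$

² No independence or unbiasedness is needed. The errors may come from sampling, and from occasional trials of unused pure strategies. Rare trials and sufficiently many plays per period make $\nu$ as small as desired.

## 3. EXTENSION TO OTHER RATES AND GAMES

Call a positive sequence $L_1,L_2,\ldots$ *regular* if it is nondecreasing and, for some constant $C_0$,
$$L_t\le C_0(t/s)^{1/3}L_s\qquad(1\le s\le t).$$
Constants and positive powers of $1+\log t$ are examples. We may take $L_1=1$. In this section suppose that $L$ is regular and that

$$\sum_{t\ge1}\frac1{tL_t}<\infty. \tag{3.1}$$

We shall attain the rate $L_t/t$. Constants may now depend on $L$.

The argument covers more than matrix games. Let $Z$ be a product of compact convex strategy sets in Euclidean spaces, with diameter at most 2, and let $U(z)$ list the players' marginal returns. Assume that $|U|\le2$, that $U$ has Lipschitz constant at most one, and that the game is *monotone*:
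$$\langle U(z)-U(\tilde z),z-\tilde z\rangle\le0.$$
Every Lipschitz monotone game on compact convex sets can be rescaled to meet these bounds. Define $\Gamma$ by the first expression in (2.1), with $U(z)$ for $Jz$. Its zeros are the solutions, and its Lipschitz constant is at most 4.

Take $f_k=f_1/(k^2L_k)$, with $f_1$ chosen to make the sum one. Then $f_1\ge6/\pi^2>1/2$, and $S\le\sum kf_k\le C$ by (3.1). Regularity gives $a_k\ge kf_{2k}\ge kf_k/C$.

Inequality (2.6) now holds with $\kappa=CL_T$. Indeed, for $k\le T$ we have $k^{-2}\le2L_Tf_k$. For $k>T$ the sum $\sum_t|b_t-b_{t-k}|^2$ does not depend on $k$, and $\sum_{k>T}k^{-2}\le1/T\le CL_Ta_T$. Hence $N(b)^2\le CL_TQ(b)$.

We add habit to Popov's method [**15**]. The strategies actually played are $w_t$, and the habit $h_t=\sum f_kz_{t-k}$ is formed from versions $z_t$ corrected with hindsight:

$$w_t=\Pi\big(h_t+\eta U(w_{t-1})\big),\qquad z_t=\Pi\big(h_t+\eta U(w_t)\big)\qquad(t\ge1). \tag{3.2}$$

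Again $0<\eta\le1/6$, and the history and $w_0\in Z$ are arbitrary. Let $\rho$ be the larger of $|w_0-z^*|$ and $\sup_{t\le0}|z_t-z^*|$. Define $d$, $v$, and $g$ as before, put $r_t=w_t-z_t$, and write $\|b\|^2=\sum_{t=1}^T|b_t|^2$.

For a sequence $b$ vanishing outside $\{1,\ldots,T\}$, (2.4), Jensen's inequality, and $f_1>1/2$ give

$$\sum_t|Db_t|^2\le2Q(b),\qquad\sum_t|\Delta b_t|^2\le4Q(b). \tag{3.3}$$

The second projection in (3.2) gives $Dz_t+n_t=\eta U(w_t)$, with $n_t$ normal to $Z$ at $z_t$ as in (2.11). The first, tested at the point $z_t$, gives

$$|r_t|^2\le\langle\eta U(w_{t-1})-Dz_t,\,r_t\rangle. \tag{3.4}$$

### The deviation

Projections do not increase distances, so $|r_t|\le\eta|\Delta w_t|$ for $t\ge1$. Also $|r_0|\le2\rho$. By (3.3),
$$\|v\|\le2\sqrt{Q(d)}+\rho,\qquad\|Dz\|\le\sqrt{2Q(d)}+C\rho.$$
Since $\Delta w=v+\Delta r$, we have $\|\Delta w\|\le\|v\|+2\eta\|\Delta w\|+2\rho$. Hence $\|\Delta w\|\le3\sqrt{Q(d)}+C\rho$.

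Monotonicity gives $\langle U(w_t),w_t-z^*\rangle\le0$. With (3.4), this yields
$$\begin{aligned}\langle Dz_t,d_t\rangle&\le-\eta\langle U(w_t),r_t\rangle\\&\le\eta|\Delta w_t||r_t|-\langle Dz_t+r_t,r_t\rangle\\&\le\eta^2|\Delta w_t|^2+\tfrac14|Dz_t|^2.\end{aligned}$$
Summing and using (2.7), we find $Q(d)\le\frac34Q(d)+C\rho\sqrt{Q(d)}+C\rho^2$. Therefore

$$\sqrt{Q(d)}+\|v\|+\|r\|+|z_T-z^*|+|w_T-z^*|\le C\rho. \tag{3.5}$$

### The velocity

For $t\ge2$ put $m_t=\langle\Delta n_t,v_t\rangle\ge0$. The normality of $n_{t-1}$ and $n_t$ gives
$$\langle n_{t-1},r_t\rangle\le-\langle n_{t-1},v_t\rangle\le m_t.$$
Substitute $\eta U(w_{t-1})=Dz_{t-1}+n_{t-1}$ in (3.4). This gives $|r_t|^2\le m_t+|Dv_t||r_t|$, and so
$$|r_t|^2\le|Dv_t|^2+2m_t.$$

Define $R\geq0$ by $R^2=Q(g)+\sum_{t=2}^T(t-1)^2m_t$. By (2.8), (3.3), and (3.5), $\|(t-1)Dv_t\|\le\sqrt{2Q(g)}+C\rho$. Thus

$$\|(t-1)r_t\|\le\sqrt2\,R+C\rho. \tag{3.6}$$

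Let $e_t=\eta(U(w_t)-U(z_t))$ and $\bar e_t=(t-1)e_t$. Then $\|\bar e\|\le\eta(\sqrt2R+C\rho)$. Differencing the equation for $z_t$ and using monotonicity, we get
$$\langle Dv_t,v_t\rangle+m_t\le\langle\Delta e_t,v_t\rangle.$$
Multiply by $(t-1)^2$ and sum from 2 to $T$. Since $(t-1)\Delta e_t=\Delta\bar e_t-e_{t-1}$, summation by parts turns the right side into
$$-\sum_{t=2}^T\langle\bar e_t,\Delta g_{t+1}\rangle-\sum_{t=2}^T(t-1)\langle e_{t-1},v_t\rangle\le2R\|\bar e\|+\big(|e_1|+2\|\bar e\|\big)\|v\|.$$
By (2.9) and (3.5), the left side is at least $R^2-C\rho L_TR$. It follows that
$$R^2\le2\sqrt2\,\eta R^2+C\rho L_TR+C\rho^2.$$
Since $2\sqrt2\,\eta<1/2$, we have $R\le C\rho L_T$.

For $T\ge2$, (2.10) and (3.6) now bound both $|Dz_T|$ and $|r_T|$ by $C\rho L_T/T$. Finally,
$$\Gamma(w_T)\le\Gamma(z_T)+4|r_T|\le2|Dz_T|/\eta+6|r_T|.$$
The case $T=1$ follows from (3.5). This proves our second result.

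**THEOREM 3.1:** *Let $L$ be regular and satisfy (3.1), and let $0<\eta\le1/6$. There is a constant $C$, depending only on $L$, such that for every monotone game normalized as above, every history, and every solution $z^*$, the process (3.2) satisfies*
$$|w_t-z^*|\le C\rho,\qquad\Gamma(w_t)\le\frac{C\rho L_t}{\eta t}\qquad(t\ge1).$$

## 4. THE LIMIT FOR GENERAL LEARNING RULES

Condition (3.1) entered the last section as a property of a particular average. I now show that it constrains a much wider class of rules.

Return to zero-sum matrix games. A *learning rule* gives a player's mixture as a function of his initial mixture and all his past return vectors:
$$x_t=\Phi_t(x_0;u_0,\ldots,u_{t-1}),\qquad\Phi_0(x_0)=x_0.$$
Call the rule *clockless* if an opening period in which every return is zero merely postpones what follows:

$$\Phi_{t+1}(x_0;0,u_0,\ldots,u_{t-1})=\Phi_t(x_0;u_0,\ldots,u_{t-1}). \tag{4.1}$$

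Call it *differentiable* if, when the player has two pure strategies, each $\Phi_t$ is differentiable at the point where $x_0=(\frac12,\frac12)$ and all returns are zero.³ The rule may be nonlinear and may have unlimited memory, and the two players may use different rules.

Crawford's rules are clockless and differentiable, and so is (2.3) with a fresh start. The same holds for (3.2) when it is started with $z_t=w_0$ for $t<0$ and $z_0=\Pi(w_0+\eta U(w_0))$. In that case $\rho\le2|w_0-z^*|$, because $z^*=\Pi(z^*+\eta U(z^*))$.

Say that a pair of rules *stably guarantees the rate* $\varepsilon_t$ if there is a constant $K$ such that the mixtures played, now denoted $z_t$, satisfy

$$|z_t-z^*|\le K|z_0-z^*|,\qquad\Gamma(z_t)\le K\varepsilon_t|z_0-z^*| \tag{4.2}$$

for every $t\ge1$, every matrix of spectral norm at most one, every $z_0$, and every solution $z^*$.

Suppose that clockless, differentiable rules satisfy (4.2) in $2\times2$ games, with $\varepsilon_t=L_t/t$ and $L$ regular. We shall deduce (3.1). Constants may depend on $K$ and $L$.

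### Linearization

Let $e=(1,-1)'/\sqrt2$ and consider matching pennies with $A=\sigma ee'$, where $0<\sigma\le1$. At the solution both mixtures are $(\frac12,\frac12)$ and all returns are zero. If the players deviate from it by $\xi e$ and $\zeta e$, their return vectors are $\sigma\zeta e$ and $-\sigma\xi e$, and $\Gamma=\sigma(|\xi|+|\zeta|)/\sqrt2$.

Start with deviations $\delta e$ and $0$. Let $\xi_t$ and $\zeta_t$ be the derivatives of the two deviations at date $t$ with respect to $\delta$, at $\delta=0$. By (4.1), $\Phi_t(x_0;0,\ldots,0)=x_0$, and the derivative of $\Phi_t$ with respect to $u_k$ at the solution depends only on $t-k$. There are therefore real sequences $\alpha$ and $\beta$, independent of $\sigma$, such that
$$\xi_t=1+\sigma\sum_{k=0}^{t-1}\alpha_{t-k}\zeta_k,\qquad\zeta_t=-\sigma\sum_{k=0}^{t-1}\beta_{t-k}\xi_k.$$
Dividing (4.2) by $|\delta|$ and letting $\delta\to0$ gives

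$$|\xi_t|\le C\min(1,\varepsilon_t/\sigma)\qquad(t\ge1). \tag{4.3}$$

Put $\xi(s)=\sum_{t\geq0}\xi_ts^t$ and $M(s)=(\sum_{k\ge1}\alpha_ks^k)(\sum_{k\ge1}\beta_ks^k)$. As formal power series,

$$(1-s)\,\xi(s)\,\big(1+\sigma^2M(s)\big)=1. \tag{4.4}$$

By (4.3), $\xi$ is analytic in the unit disk. So $M$ is meromorphic there, and (4.4) holds throughout the disk for each $\sigma$. It follows that $M$ takes no value in $(-\infty,-1]$. It can then have no pole, since near a pole it would take every sufficiently large value. Consequently
$$\mu=\sqrt{1+M}$$
is analytic in the disk, has positive real part, and satisfies $\mu(0)=1$.

Such a function has finite radial limits at $e^{i\theta}$ for almost every $\theta$ [**7**]. Denoting these also by $\mu$, we have

$$\int_0^\pi\operatorname{Re}\mu\,d\theta\le2\pi,\qquad\operatorname{meas}\{\theta\in(0,\pi):|\mu|\ge\Lambda\}\le\frac{4\pi}\Lambda\quad(\Lambda>0). \tag{4.5}$$

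The first bound is Fatou's lemma. The second is Kolmogorov's inequality. It holds because the bounded analytic function $\mu/(\mu+\Lambda)$ has nonnegative real part, with mean $1/(1+\Lambda)$, and that real part is at least $1/2$ wherever $|\mu|\ge\Lambda$.

### Averaging over the stakes

The real part of $\mu$ measures how strongly the rules damp oscillations of frequency $\theta$, and (4.5) limits its total. We next find how much of this total the rate $L_t/t$ requires.

Write $\sigma=(1+\lambda^2)^{-1/2}$ with $\lambda\ge0$. Then (4.4) becomes
$$\xi(s)=\frac{1+\lambda^2}{(1-s)(\mu^2+\lambda^2)}.$$
Fix an integer $j\ge0$, put $\ell_j=L_{4^j}$, and let $\lambda\le6\cdot2^j$. By (4.3) and regularity,
$$\sum_{t\geq0}\xi_t^2\le C\sum_{t=1}^{4^j}\min\Big(1,\frac{4^j\ell_j^2}{t^2}\Big)+C\sum_{t>4^j}\frac{4^j\ell_j^2}{t^2}\Big(\frac t{4^j}\Big)^{2/3}\le C(2^j\ell_j+\ell_j^2).$$
Regularity also gives $\ell_j\le C2^j$. Parseval's identity and $|1-e^{i\theta}|\le\theta$ therefore yield

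$$\int_0^\pi\frac{(1+\lambda^2)^2}{\theta^2\,|\mu^2+\lambda^2|^2}\,d\theta\le C2^j\ell_j\qquad(0\le\lambda\le6\cdot2^j). \tag{4.6}$$

Let $E_j=\{\theta\in(0,\pi):2^j\le|\mu|<2^{j+1}\}$. For $\theta\in E_j$ put $p=\operatorname{Re}\mu$ and $q=|\operatorname{Im}\mu|$. If $p>0$ and $q+p\le\lambda\le q+2p$, then $2^j\le|\mu|\le\lambda\le6\cdot2^j$. Of the two factors $|\mu\pm i\lambda|$, one is at most $3p$ and the other at most $2\lambda$. Hence
$$\int_0^{6\cdot2^j}\frac{(1+\lambda^2)^2}{|\mu^2+\lambda^2|^2}\,d\lambda\ge\frac{4^j}{36\,p}.$$
If $p=0$, the integral diverges at $\lambda=q$, so the inequality still holds. Integrating (4.6) over $\lambda$ and changing the order of integration, we obtain
$$\int_{E_j}\frac{d\theta}{\theta^2\operatorname{Re}\mu}\le C\ell_j.$$

Put $\gamma_j=\int_{E_j}d\theta/\theta$. By Cauchy–Schwarz, $\gamma_j^2\le C\ell_j\int_{E_j}\operatorname{Re}\mu\,d\theta$. The sets $E_j$ are disjoint, so (4.5) gives

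$$\sum_{j\ge0}\gamma_j^2/\ell_j\le C. \tag{4.7}$$

It remains to show that the $\gamma_j$ are not small on average. Taking $\lambda=j=0$ in (4.6) shows that the integral of $1/\theta$ over $\{|\mu|<1\}$ is at most $C$. For $n\ge2$, since $1/\theta$ is decreasing, (4.5) shows that its integral over $\{|\mu|<2^n\}$ is at least
$$\int_{4\pi2^{-n}}^\pi\frac{d\theta}\theta=(n-2)\log2.$$
Thus $\sum_{j<n}\gamma_j\ge n\log2-C$ for every $n$. Since $1/\ell_j$ is nonincreasing, summation by parts, followed by Cauchy–Schwarz and (4.7), gives
$$(\log2)\sum_{j<n}\frac1{\ell_j}-C\le\sum_{j<n}\frac{\gamma_j}{\ell_j}\le C\Big(\sum_{j<n}\frac1{\ell_j}\Big)^{1/2}.$$
Hence $\sum_j1/L_{4^j}<\infty$. By Cauchy's condensation test, this is (3.1). Together with Theorem 3.1, it gives the main result.

**THEOREM 4.1:** *Let $L$ be regular. There is a pair of clockless, differentiable learning rules that stably guarantees the rate $L_t/t$ in zero-sum matrix games, in the sense of (4.2), if and only if*
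$$\sum_{t\ge1}\frac1{tL_t}<\infty.$$
*The condition is necessary even if (4.2) is required only for $2\times2$ games.*

³ Some such condition is needed to give (4.1) force. Without it, a player could start a clock at his first nonzero return.

## 5. CONCLUSIONS

For stable, differentiable learning, the cost of having no clock is slightly more than a logarithm. Of the rates
$$\frac1t,\qquad\frac{\log t}t,\qquad\frac{\log t\,\log\log t}t,\qquad\frac{\log t\,(\log\log t)^2}t,$$
taken for large $t$, the first three cannot be guaranteed and the fourth can. Three qualifications should be kept in mind.

(i) These are bounds that hold uniformly over games of a given spectral norm. They do not conflict with geometric convergence in a single game.

(ii) The impossibility result uses differentiability and both inequalities in (4.2), including their proportionality to the initial distance.

(iii) The rules that reach the limit use anticipation. I have not determined whether habit alone can improve on $(\log t)^2/t$.

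Crawford's theorem suggested that players need added sophistication to find a mixed-strategy solution. The players of Section 2 have very little. They know nothing of the opponent, make no forecasts, and do not count periods. They are drawn toward their own past behavior with weights that fade as a power of its age, a form also reported in studies of human forgetting [**18**]. Yet they learn to play optimally in every finite zero-sum game, and their guarantee is within a factor of $\log t$ of a rate that Theorem 4.1 rules out. Because the history in Theorem 2.1 is arbitrary, the same guarantee applies again whenever the game changes, even if they never notice the change.
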